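# Assumption-Free Exploration for CVaR Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive objectives matter most when rare outcomes can be very bad. Yet regret guarantees for the Conditional Value at Risk (CVaR) assume a known reward range, a known moment bound, or light tails. We show that none of these is needed. Our algorithm discards a few of each arm's worst samples and optimistically reweights the rest, and its only required input is the risk level $\alpha$. On *every* bandit whose arms have finite CVaR, its regret is logarithmic with the optimal leading constant. For $\alpha\le 1/2$ it also attains the minimax rate, with no logarithmic factor, for rewards with an unknown range or an unknown $p$th moment bound, $p>2$. For $1<p\le2$ it is within a factor $(\ln n)^{1-1/p}$ of the minimax rate. We prove that every algorithm with logarithmic regret on all instances must pay this factor.

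## 1 Introduction

A bandit algorithm repeatedly chooses one of $K$ unknown reward distributions and observes a sample from it. When a single bad outcome is costly, as with a medical treatment or an investment, it is natural to rank these arms by their CVaR, the average of the worst $\alpha$-fraction of their rewards. The algorithm is then judged by its CVaR-regret $R_n^\alpha$ over $n$ rounds.

Tamkin, Keramati, Dann and Brunskill [1] proposed to explore by altering the samples themselves. Their algorithm, CVaR-UCB, moves the lowest samples of each arm to the maximum reward $U$. For rewards in a known interval $[0,U]$, a known horizon and CVaR gaps $\Delta_i$, their main theorem gives

$$R_n^\alpha\le\sum_{i:\Delta_i>0}\frac{4U^2\ln(\sqrt2n)}{\alpha^2\Delta_i}+3\sum_i\Delta_i,\qquad R_n^\alpha\le\frac{4U}{\alpha}\sqrt{nK\ln(\sqrt2n)}+3KU.\tag{1}$$

Later work sharpened both bounds [2, 3] but kept the known range. For the mean, some such knowledge is indispensable: logarithmic regret is impossible even over bounded distributions of unknown range [6, 7].

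CVaR behaves differently. An arm can hide a large mean in a rare event, but it cannot hide a large CVaR there, because CVaR ignores the best outcomes. An arm can still hide a rare disaster, but an optimistic algorithm never has to rule one out. The remaining danger is that a few extreme losses make the best arm look bad for a long time. We show that deleting about $\ln s$ of an arm's $s$ samples removes this danger as soon as the lower tail is integrable.

This gives a single algorithm that is asymptotically optimal on all instances where the problem is defined, and that adapts to the unknown scale and tail weight of the rewards. In the setting of (1), up to absolute constants, it improves the coefficient of $\ln n$ by a factor $\alpha$ and the second bound to $U\sqrt{nK/\alpha}$. For $\alpha\le1/2$ it does so without knowing $U$.

## 2 Related Work

Optimistic algorithms for CVaR bandits were analyzed in [1, 9, 10]. For rewards in $[0,1]$, Wang, Kallus and Sun [2] prove a lower bound of order $\sqrt{nK/\alpha}$ and a high-probability upper bound $4L\sqrt{nK/\alpha}+16KL^2/\alpha$, where $L=\ln(nK/\delta)$. Baudry et al. [3] attain the optimal asymptotic constant for multinomial arms, and for continuous bounded arms with a known upper bound. Chang [4] treats sub-Gaussian arms with bounded densities, and leaves atoms and heavy tails open.

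Agrawal, Koolen and Juneja [5] study CVaR best-arm identification under a known moment bound, and show that identification is impossible over all distributions. They derive dual formulas and mixture bounds closely related to ours, and note that these lead to optimal regret within their moment class. We need no such class.

For the mean, the cost of an unknown range or moment bound is studied in [6, 7, 8]. Honda and Takemura [11] allow rewards that are unbounded below, given a known upper bound and an exponential moment.

Several of our tools are borrowed. The reweighting is that of empirical KL-UCB [12]. The exploration level $\ln^+(t/Ks)$ comes from MOSS [13], and was combined with KL-UCB in [14]. Truncation and trimming are standard for heavy tails [15, 16]. Our dual statistic is the e-value used to backtest expected shortfall [17], which is known to need no moment bound [18]. We also use a recent inequality of Ming et al. [19].

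## 3 Background and Notation

Fix $\alpha\in(0,1)$. For $X\sim P$ with CDF $F$, let $F^{-1}(\ell)=\inf\{x:F(x)\ge\ell\}$ and

$$\mathrm{CVaR}(P)=\sup_{y\in\mathbb R}\Big\{y-\frac1\alpha\mathbb E(y-X)^+\Big\}=\frac1\alpha\int_0^\alpha F^{-1}(\ell)\,d\ell .$$

The supremum is attained at $y=F^{-1}(\alpha)$ [20]. It is finite exactly when $\mathbb E X^-<\infty$.

For $H\in\mathbb R\cup\{\infty\}$, let $\mathcal P_H$ be the set of distributions on $\mathbb R$ with finite CVaR and $X\le H$ almost surely. Our main case is $H=\infty$. A finite $H$ represents optional prior knowledge. Define

$$\mathcal K_H(P,c)=\inf\{\mathrm{KL}(P,Q):Q\in\mathcal P_H,\ \mathrm{CVaR}(Q)>c\},$$

with the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

There are $K\ge2$ arms. Arm $i$ has law $P_i$, CDF $F_i$, independent samples $X_{i,1},X_{i,2},\dots$ and CVaR $c_i$. We write $c^*=\max_ic_i$, $\Delta_i=c^*-c_i$ and $\Delta_{\max}=\max_i\Delta_i$. The arm played in round $t$ is $A_t$, and $T_i(n)$ counts the pulls of arm $i$ in the first $n$ rounds. The CVaR-regret is $R_n^\alpha=\sum_i\Delta_i\,\mathbb ET_i(n)$.

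Our finite-time bounds depend on the spread of each arm's lower tail. For $1<p<\infty$, let

$$\rho=\alpha(1-\alpha),\qquad b_i=F_i^{-1}(\alpha+\rho),\qquad v_i=\Big(\frac1\alpha\,\mathbb E\big[((b_i-X_{i,1})^+)^p\big]\Big)^{1/p},\qquad v=\max_iv_i .$$

Rewards above $b_i$ do not affect $v_i$. We also set

$$\theta=1-\frac1p,\qquad\gamma=\min\Big\{\theta,\frac12\Big\},\qquad\psi_p(x)=\begin{cases}x^{-1/2},&p>2,\\ \big(\ln(e+x)/x\big)^{\theta},&p\le2.\end{cases}$$

Throughout, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$.

## 4 Algorithm

Let $k_s=\lfloor\ln(1+\alpha s)\rfloor$, so that $k_s<s$. Let $\tilde P_{i,s}$ be the empirical distribution of the first $s$ samples of arm $i$ after the lowest $k_s$ have been deleted. The exploration level and the index are

$$\beta_t(s)=\min\Big\{\ln\big(t(s+1)\big),\ 4\ln^+\frac{t}{Ks}\Big\},$$

$$I_{i,s}(t)=\sup\big\{\mathrm{CVaR}(Q):Q\in\mathcal P_H,\ s\,\mathrm{KL}(\tilde P_{i,s},Q)\le\beta_t(s)\big\}.$$

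> **Algorithm 1: Trimmed CVaR-UCB**
>
> **Input:** risk level $\alpha$, and optionally a ceiling $H$ (default $H=\infty$).
>
> 1. Play each arm once.
> 2. For $t=K+1,K+2,\dots$, play any $A_t\in\arg\max_i I_{i,T_i(t-1)}(t)$.

For finite $H$, it suffices to consider $Q$ supported on the retained samples and $H$. The index is then the largest of at most $s+1$ convex programs, one for each choice of $y$. For $H=\infty$, the index is infinite when $\beta_t(s)>s\ln(1/\alpha)$. Otherwise the largest sample can serve as the ceiling, as the proof of Proposition 3 shows.

All proofs are in the appendices.

**Theorem 1.** *Run Algorithm 1 on arms in $\mathcal P_H$. For $H=\infty$, these are arbitrary arms with finite CVaR.*

*(a) Every suboptimal arm has $\mathcal K_H(P_i,c^*)>0$, and*

$$\lim_{n\to\infty}\frac{R_n^\alpha}{\ln n}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_H(P_i,c^*)}.$$

*(b) There is a finite $B$, depending on the instance but not on $n$, such that for all $1<p<\infty$ and $n\ge2$,*

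$$R_n^\alpha\le C_p\sum_{i:\Delta_i>0}\Delta_i\Big[\frac1\alpha\Big(\frac{v_i}{\Delta_i}\Big)^{1/\gamma}+\frac1\rho\Big]\ln n+B.$$

*(c) For all $1<p<\infty$ and $n\ge1$,*

$$R_n^\alpha\le C_p\,v\,n\,\psi_p\Big(\frac{\alpha n}{K}\Big)+C\,\frac{K\Delta_{\max}}{\rho}\ln\Big(e+\frac{\alpha n}K\Big).$$

*If $H$ is finite, (b) and (c) also hold with $\rho$ replaced by $\alpha$ and each $b_i$ by $H$. For the variant with $\beta_t(s)=\ln(t(s+1))$, part (a) holds, and (b) holds with $B=0$.*

**Corollary 2.** *Let $\alpha\le1/2$ and $H=\infty$.*

*(i) If the rewards lie in $[0,U]$, then for $n\ge2$,*

$$R_n^\alpha\le C\sum_{i:\Delta_i>0}\frac{U^2\ln n}{\alpha\Delta_i}+B,\qquad R_n^\alpha\le CU\sqrt{\frac{nK}\alpha}.$$

*With $H=U$, these bounds hold for every $\alpha\in(0,1)$.*

*(ii) If $\mathbb E|X_{i,1}-m|^p\le u^p$ for some $m\in\mathbb R$ and all $i$, then*

$$R_n^\alpha\le\begin{cases}C_p\,u\,\alpha^{-1/p}\sqrt{nK/\alpha},&p>2,\\ C_p\,u\,\alpha^{-1}n^{1/p}\big(K\ln(e+\alpha n/K)\big)^{1-1/p},&1<p\le2.\end{cases}$$

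With $H=\infty$, the algorithm is given none of $U,m,u,p,n$.

## 5 Comparison with Algorithms That Know the Tails

We first ask what a known ceiling is worth asymptotically. The answer is exact.

**Proposition 3.** *Every $P\in\mathcal P_\infty$ satisfies $\mathcal K_\infty(P,c)\le\ln(1/\alpha)$ for all $c\in\mathbb R$. If $P\in\mathcal P_H$, then*

$$\mathcal K_\infty(P,c)=\min\{\mathcal K_H(P,c),\ \ln(1/\alpha)\}.$$

Thus, with no ceiling, Algorithm 1 matches the optimal support-aware constant on every arm with $\mathcal K_H\le\ln(1/\alpha)$. Each remaining arm is pulled about $\ln n/\ln(1/\alpha)$ times. This number diverges as $\alpha\to1$, which agrees with the impossibility results for the mean and explains the factor $1-\alpha$ in $\rho$.

The next theorem shows that our guarantees are optimal. For an instance $\nu$, let $u_p(\nu)=\max_i\|X_{i,1}\|_p$.

**Theorem 4.** *The following hold for every algorithm, even one that knows $n$.*

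*(a) If $R_n^\alpha=o(n^a)$ for every $a>0$ and every instance in $\mathcal P_H^K$, then on each such instance every suboptimal arm satisfies*

$$\liminf_{n\to\infty}\frac{\mathbb ET_i(n)}{\ln n}\ge\frac1{\mathcal K_H(P_i,c^*)}.$$

*(b) Let $\alpha\le1/2$, $n\ge K/\alpha$, $u>0$ and $1<p\le\infty$. Even if $p$ and $u$ are known, some instance with $u_p(\nu)\le u$ has*

$$R_n^\alpha\ge\frac1{23}\,u\,\alpha^{-1/p}\,n\Big(\frac K{\alpha n}\Big)^\gamma.$$

*(c) Fix $\alpha$, $K$ and $1<p\le2$. If $R_n^\alpha=o(\sqrt n)$ on every instance in $\mathcal P_\infty^K$, then*

$$\liminf_{n\to\infty}\ \sup_{\nu:\,0<u_p(\nu)<\infty}\ \frac{R_n^\alpha(\nu)}{u_p(\nu)\,n^{1/p}(\ln n)^{1-1/p}}>0.$$

Parts (a) and (b) follow standard arguments [2, 3, 15, 21], while (c) is new. By (b), for $\alpha\le1/2$, adaptation costs only a constant factor when $p>2$ or the rewards are bounded. By (c), the power of the logarithm in Corollary 2(ii) cannot be lowered by any algorithm that satisfies Theorem 1(a) with $H=\infty$.

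## 6 Examples

We evaluate the bounds analytically in two environments.

### 6.1 Bernoulli Environment

This environment is from [1]. One arm always pays $0.1$, the other is Bernoulli$(0.8)$, and $\alpha=1/4$, so $c^*=0.2$. The coefficient of $\ln n$ in (1) is $640$.

Lemma A.1 gives $\mathcal K_1(\delta_{0.1},0.2)=\ln4.5$ and $\mathcal K_\infty(\delta_{0.1},0.2)=\ln4$. The exact coefficient for Algorithm 1 is therefore $0.1/\ln4.5\approx0.066$ when the ceiling is known, and $0.1/\ln4\approx0.072$ when it is not.

### 6.2 Heavy-Tailed Environments

Suppose the arms are shifted and scaled Student distributions with unknown degrees of freedom greater than one. Their variances may be infinite, and no moment bound is available, so the guarantees of [1–5] do not apply. Theorem 1(a) gives optimal logarithmic regret, and (b) and (c) give finite bounds for every $p>1$ below the smallest number of degrees of freedom.

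## 7 Conclusion

For CVaR, optimism at the sample level needs no knowledge of the tails. One algorithm has the optimal logarithmic regret on all instances. For $\alpha\le1/2$, it is also minimax optimal for $p>2$ and pays the smallest possible power of $\ln n$ for $p\le2$. Our finite-time constants are not optimized and are larger than those in (1). We leave open whether one exploration level can give both (c) and $B=0$ in Theorem 1.

## References

[1] A. Tamkin, R. Keramati, C. Dann, E. Brunskill. Distributionally-aware exploration for CVaR bandits. 2019.

[2] K. Wang, N. Kallus, W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.

[3] D. Baudry, R. Gautron, E. Kaufmann, O.-A. Maillard. Optimal Thompson sampling strategies for support-aware CVaR bandits. *ICML*, 2021.

[4] J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.

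[5] S. Agrawal, W. M. Koolen, S. Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.

[6] H. Hadiji, G. Stoltz. Adaptation to the range in K-armed bandits. *JMLR*, 2023.

[7] K. Ashutosh, J. Nair, A. Kagrecha, K. Jagannathan. Bandit algorithms: letting go of logarithmic regret for statistical robustness. *AISTATS*, 2021.

[8] G. Genalti, A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

[9] A. Cassel, S. Mannor, A. Zeevi. A general approach to multi-armed bandits under risk criteria. *COLT*, 2018.

[10] H. Liang, Z.-Q. Luo. A distribution optimization framework for confidence bounds of risk measures. *ICML*, 2023.

[11] J. Honda, A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.

[12] O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.*, 2013.

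[13] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[14] A. Garivier, H. Hadiji, P. Ménard, G. Stoltz. KL-UCB-switch. *JMLR*, 2022.

[15] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.

[16] G. Lugosi, S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.

[17] Q. Wang, R. Wang, J. Ziegel. E-backtesting. arXiv:2209.00991, 2022.

[18] M. Larsson, A. Ramdas, J. Ruf. Testing hypotheses generated by constraints. arXiv:2504.02974, 2025.

[19] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

[20] C. Acerbi, D. Tasche. On the coherence of expected shortfall. *J. Banking & Finance*, 2002.

[21] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.

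[22] T. Cover, E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 1996.

[23] T. Manole, A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inf. Theory*, 2023.

[24] B. von Bahr, C.-G. Esseen. Inequalities for the rth absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

# Appendices

## A Proofs of the Upper Bounds

For real $y>c$, and for a nonnegative $P$-integrable function $W$, define

$$W_{y,c}(x)=\frac{(y-x)^+}{\alpha(y-c)},\qquad L(P,W)=\max_{0\le\lambda\le1}\mathbb E_P\ln(1-\lambda+\lambda W).$$

The objective is concave in $\lambda$ and continuous as a map into $[-\infty,\infty)$, so the maximum exists. The first lemma adapts the duality of [3, 5, 11].

**Lemma A.1 (Duality).** *For $P\in\mathcal P_H$, we have $\mathcal K_H(P,c)=\inf\{L(P,W_{y,c}):y\in\mathbb R,\ c<y\le H\}$.*

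*Proof.* A law $Q\in\mathcal P_H$ has $\mathrm{CVaR}(Q)>c$ exactly when $\mathbb E_QW_{y,c}<1$ for some such $y$. Fix $y$ and write $W=W_{y,c}$. Let $\lambda^*$ be a maximizer and let $h=1-\lambda^*+\lambda^*W$, which is positive $P$-almost surely.

If $\mathbb E_QW<1$, Jensen's inequality gives $\mathbb E_P\ln h\le\mathrm{KL}(P,Q)+\ln\mathbb E_Qh\le\mathrm{KL}(P,Q)$.

Conversely, the derivatives of the objective at $\lambda^*$ in the directions of $0$ and of $1$ are nonpositive. By monotone convergence of the difference quotients, this says that $\mathbb E_P[1/h]\le1$ and $\mathbb E_P[W/h]\le1$. For $\epsilon\in(0,1)$, complete the measure $(1-\epsilon)h^{-1}P$ to a probability $Q$ by adding an atom at $y$. Since $W(y)=0$, we have $\mathbb E_QW<1$ and $Q\in\mathcal P_H$. Moreover $\mathrm{KL}(P,Q)\le\mathbb E_P\ln h-\ln(1-\epsilon)$. Let $\epsilon\to0$. □

*Proof of Proposition 3.* For $0<\alpha'<\alpha$, the law $Q=\alpha'P+(1-\alpha')\delta_y$ satisfies $\mathrm{KL}(P,Q)\le\ln(1/\alpha')$. Its CVaR is at least $y-(\alpha'/\alpha)\mathbb E_P(y-X)^+$, which tends to infinity with $y$. Hence $\mathcal K_\infty\le\ln(1/\alpha)$. Clearly also $\mathcal K_\infty\le\mathcal K_H$.

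Now let $P\in\mathcal P_H$ and $\mathrm{CVaR}(Q)>c$. If $Q(X\le H)<\alpha$, then $\mathrm{KL}(P,Q)>\ln(1/\alpha)$ by data processing. Otherwise the map $x\mapsto x\wedge H$ preserves both $P$ and the CVaR of $Q$, so data processing gives $\mathrm{KL}(P,Q)\ge\mathcal K_H(P,c)$. □

**Lemma A.2 (Optimized products).** *Let $W_1,W_2,\dots\ge0$ be i.i.d. Put $\Pi_s(\lambda)=\prod_{j\le s}(1-\lambda+\lambda W_j)$ and $M_s=\max_{\lambda\in[0,1]}\Pi_s(\lambda)$. Then*

$$M_s\le(s+1)\int_0^1\Pi_s(\lambda)\,d\lambda.\tag{2}$$

*If $\mathbb EW_1=1$, then for $t\ge1$, $x\ge0$ and integers $m\ge1$,*

$$\mathbb P\big(\exists s:M_s\ge t(s+1)\big)\le\frac1t,\qquad\mathbb P\big(\exists s\in[m,2m]:\ln M_s\ge2x\big)\le e^{1-x}.\tag{3}$$

*Proof.* Let $a_k$ be the average of $\prod_{j\in J}W_j$ over the $k$-element sets $J\subseteq\{1,\dots,s\}$, with $a_0=1$. Then $\Pi_s(\lambda)=\sum_k\binom sk\lambda^k(1-\lambda)^{s-k}a_k$, so

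$$M_s\le\max_ka_k\le\sum_ka_k=(s+1)\int_0^1\Pi_s(\lambda)\,d\lambda.$$

This is (2), a bound from [22]. The integral is a nonnegative martingale of mean one, so Ville's inequality gives the first part of (3).

Next we use the inequality $\mathbb P(M_s\ge z)\le1/z$ for $z>0$, due to Ming et al. [19, Theorem 3.3]. We recall its proof. We have $a_{k+1}-a_k=s^{-1}\sum_j(W_j-1)a_k^{(j)}$, where $a_k^{(j)}$ is the average over sets not containing $j$. Let $\sigma$ be the first $k$ with $a_k\ge z$. The indicator $\mathbf 1\{\sigma>k\}$ is nonincreasing in $W_j$. Conditioning on the other variables, Chebyshev's association inequality gives $\mathbb E[(W_j-1)a_k^{(j)}\mathbf 1\{\sigma>k\}]\le0$. Summing over $j$ and $k$ yields $\mathbb Ea_{\sigma\wedge s}\le1$, and Markov's inequality finishes the argument.

Finally, as in [23], $s^{-1}\ln M_s$ is a reverse submartingale. Indeed, it is a supremum over $\lambda<1$ of sample averages, and it lies between $0$ and the sample mean of the $W_j$. On the second event in (3), some $s\ge m$ has $(m/s)\ln M_s\ge x$. By Doob's inequality, its probability is at most

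$$\mathbb E(\ln M_m-x+1)^+\le\int_{x-1}^\infty e^{-z}dz=e^{1-x}.\qquad\square$$

### A.1 The Optimal Arm

Let arm 1 be optimal, and define its shortfall

$$D_t=\sup_{s\ge1}\big(c^*-I_{1,s}(t)\big)^+.$$

Put $q=F_1^{-1}(\alpha)$, $Z_j=(q-X_{1,j})^+$ and $\mu=\mathbb EZ_1=\alpha(q-c^*)$. Let $\bar Z_s$ be the average of $Z_1,\dots,Z_s$, and $\tilde Z_s$ the average over the retained samples. Trimming deletes the largest $Z_j$, so it cannot raise the average of a nondecreasing function of $Z$. Since $I_{1,s}(t)\ge\mathrm{CVaR}(\tilde P_{1,s})\ge q-\tilde Z_s/\alpha$, we get

$$\alpha\big(c^*-I_{1,s}(t)\big)\le\tilde Z_s-\mu\le\bar Z_s-\mu.\tag{4}$$

For $\epsilon\ge0$ with $\mu+\alpha\epsilon>0$, build $M_s$ from $W_j=Z_j/(\mu+\alpha\epsilon)=W_{q,c^*-\epsilon}(X_{1,j})$. The definition of the index and Lemma A.1 give

$$I_{1,s}(t)\le c^*-\epsilon\quad\Longrightarrow\quad\beta_t(s)\le s\,\mathcal K_H(\tilde P_{1,s},c^*-\epsilon)\le\ln M_s.\tag{5}$$

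The next lemma is the only place where trimming helps. It uses nothing beyond a first moment.

**Lemma A.3 (Trimming protects the best arm).** *For every $\epsilon>0$, $\sum_{t>K}\mathbb P(D_t>\epsilon)<\infty$.*

*Proof.* Let $m=\mathbb EW_1<1$. For a given $s$, set $\tau=s/(k_s+1)$, $Y_j=W_j\wedge\tau$ and $\mathcal G_s=\{\sum_{j\le s}Y_j\ge s\}$.

Suppose $I_{1,s}(t)\le c^*-\epsilon$. By (4), the retained $W_j$ have average at least one. If none of them exceeds $\tau$, the retained $Y_j$ also have average at least one, and hence so do all the $Y_j$. If one of them exceeds $\tau$, then at least $k_s+1$ of the $Y_j$ equal $\tau$. In both cases $\mathcal G_s$ occurs.

Since $\beta_t(s)\ge\ln(t/(Ks))$, (5) also gives $t\le KsM_s$. Counting these $t$ for each $s$,

$$\sum_{t>K}\mathbb P(D_t>\epsilon)\le K\sum_{s\ge1}s\,\mathbb E[M_s\mathbf 1_{\mathcal G_s}].$$

Each term is finite by (2), so it remains to bound the terms with large $s$.

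Let $m'=(1+m)/2$ and $a=5/((1-m')\tau)$. As $s\to\infty$, the variable $aY_1$ stays below $5/(1-m')$ and tends to zero pointwise. By dominated convergence, $\mathbb E[W_1e^{aY_1}]\le m'$ for all large $s$. Since $e^x\le1+xe^x$, we then also have $\mathbb Ee^{aY_1}\le1+am'$. Therefore

$$\mathbb E\big[(1-\lambda+\lambda W_1)e^{aY_1}\big]\le e^{am'}\qquad\text{for every }\lambda\in[0,1].$$

Using (2) and $\mathbf 1_{\mathcal G_s}\le\exp\big(a\sum_{j\le s}(Y_j-1)\big)$, we obtain

$$\mathbb E[M_s\mathbf 1_{\mathcal G_s}]\le(s+1)e^{-as(1-m')}=(s+1)e^{-5(k_s+1)}\le\frac{s+1}{(1+\alpha s)^5}.$$

The series converges. □

**Lemma A.4 (Expected shortfall of the index).** *For $t>K$, $\mathbb ED_t\le C_p\,v_1\,(K/(\alpha t))^\gamma$.*

*Proof.* We may assume $v_1<\infty$. If $\mu=0$, then $D_t=0$ by (4). Otherwise take $\epsilon=0$ in (5), so that $\mathbb EW_1=1$. Put $N=t/K$ and define, for $j\ge0$,

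$$\mathcal E=\{\exists s:M_s\ge t(s+1)\},\qquad\mathcal E_j=\{\exists s\in(2^{-j-1}N,2^{-j}N]:\ln M_s\ge4j\ln2\}.$$

By (3), $\mathbb P(\mathcal E)\le1/N$ and $\mathbb P(\mathcal E_j)\le e\,4^{-j}$.

Suppose $I_{1,s}(t)<c^*$. By (5), either $\mathcal E$ occurs, or $s>N$, or $\mathcal E_j$ occurs for the block containing $s$. With $\xi(x)=\sup_{s\ge x}|\bar Z_s-\mu|$, inequality (4) gives

$$\alpha D_t\le\xi(1)\mathbf 1_{\mathcal E}+\xi(N)+\sum_{j\ge0}\xi(2^{-j-1}N)\mathbf 1_{\mathcal E_j}.$$

Let $\bar p=\min\{p,2\}$, so that $1-1/\bar p=\gamma$. The von Bahr–Esseen inequality [24] states that $\mathbb E|\sum_jY_j|^{\bar p}\le2\sum_j\mathbb E|Y_j|^{\bar p}$ for independent centered $Y_j$. Combined with Doob's $L^{\bar p}$ inequality for the reverse martingale $\bar Z_s-\mu$, it gives for $x>0$

$$\|\xi(x)\|_{\bar p}\le\frac4\gamma x^{-\gamma}\|Z_1\|_{\bar p}\le\frac4\gamma x^{-\gamma}\alpha^{1-\gamma}v_1.$$

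The last step uses Hölder's inequality, $\mathbb P(Z_1>0)\le\alpha$ and $q\le b_1$. Applying Hölder's inequality to each term of the bound on $\alpha D_t$,

$$\mathbb ED_t\le\frac4\gamma\,v_1(\alpha N)^{-\gamma}\Big(2+\sum_{j\ge0}(2e\,2^{-j})^\gamma\Big).\qquad\square$$

### A.2 The Suboptimal Arms

Although the rewards are unbounded, finitely many bounded statistics suffice to certify that an arm is suboptimal.

**Lemma A.5 (Bounded certificates).** *Let $P\in\mathcal P_H$ and $\mathrm{CVaR}(P)<c^*\le H$. Let $\kappa=0$ or $0<\kappa<\mathcal K_H(P,c^*)$. Then there are $c\in(\mathrm{CVaR}(P),c^*)$ and a finite set $\mathcal F$ of bounded measurable functions such that*

$$\min_{f\in\mathcal F}\mathbb E_Pf>\kappa,\qquad\mathcal K_H(P',c)\ge\min_{f\in\mathcal F}\mathbb E_{P'}f\quad\text{for all }P'\in\mathcal P_H.$$

*In particular, $\mathcal K_H(P,c^*)>0$.*

*Proof.* Put $V_{a,c}(x)=(1+a(c-x))^+/\alpha$, so that $W_{y,c}=V_{1/(y-c),c}$. By Lemma A.1, it suffices to bound $L(P',V_{a,c})$ from below for all $a\ge1/(H-c)$. Let $a_0=1/(H-c^*)\in[0,\infty]$.

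*Large $a$.* Choose $\delta>0$ with $P(X\le c^*-2\delta)>0$. For large enough $A$, the function

$$f_\infty(x)=\ln\Big(\tfrac12+\tfrac12A\delta\,\mathbf 1\{x\le c^*-2\delta\}\Big)$$

has $\mathbb E_Pf_\infty>\kappa$. Taking $\lambda=1/2$ shows that $L(P',V_{a,c})\ge\mathbb E_{P'}f_\infty$ whenever $a\ge A$ and $c\ge c^*-\delta$.

*The range $a_0\le a\le A$, which may be empty.* Here $L(P,V_{a,c^*})>\kappa$. For $\kappa=0$, this holds because $\mathbb E_PV_{a,c^*}>1$, so the derivative at $\lambda=0$ is positive. For $\kappa>0$ and $a>0$, it follows from Lemma A.1. The value $a=0$ occurs only for $H=\infty$, and then $L=\ln(1/\alpha)>\kappa$ by Proposition 3.

We can therefore choose $\lambda<1$ and $\tau<\infty$ with $\mathbb E_P\ln(1-\lambda+\lambda(V_{a,c^*}\wedge\tau))>\kappa$. Define

$$f_a(x)=\inf_{|a'-a|\le\delta_a,\ |c-c^*|\le\delta_a}\ln\big(1-\lambda+\lambda(V_{a',c}(x)\wedge\tau)\big).$$

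This function is bounded and continuous. By bounded convergence, $\mathbb E_Pf_a>\kappa$ for small $\delta_a>0$. Also $L(P',V_{a',c})\ge\mathbb E_{P'}f_a$ for every pair $(a',c)$ in the infimum.

Finitely many of the intervals $(a-\delta_a,a+\delta_a)$ cover $[a_0,A]$. Together with $[A,\infty)$, they cover $[1/(H-c),\infty)$ once $c<c^*$ is close enough to $c^*$, because $1/(H-c)\to a_0$. Choose such a $c>\mathrm{CVaR}(P)$, within $\delta$ and within each selected $\delta_a$ of $c^*$. Let $\mathcal F$ consist of $f_\infty$ and the selected $f_a$.

The last claim follows from the case $\kappa=0$, since $\mathcal K_H(P,c^*)\ge\mathcal K_H(P,c)$. □

For the finite-time bounds we need a quantitative counterpart.

**Lemma A.6 (Width of the index).** *Let $0<\bar v<\infty$ satisfy $\bar v\ge v_i$, and let $r>0$ satisfy $\eta:=r+k_s/s\le\rho/100$. With probability at least $1-9e^{-sr}$, every $Q\in\mathcal P_H$ with $\mathrm{KL}(\tilde P_{i,s},Q)\le r$ has*

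$$\mathrm{CVaR}(Q)\le c_i+31\bar v\Big[\Big(\frac r\alpha\Big)^\gamma+\Big(\frac{k_s}{\alpha s}\Big)^\theta\Big].$$

*Proof.* We drop the index $i$, and write $\hat{\mathbb E}$ and $\tilde{\mathbb E}$ for the untrimmed and trimmed sample averages.

*Step 1: one bounded function.* Let $0\le f\le\tau$ and $\mathrm{Var}_Pf\le V$. We claim that, with probability at least $1-3e^{-sr}$, every $Q$ as above satisfies

$$|\mathbb E_Qf-\mathbb E_Pf|\le6\big(\sqrt{Vr}+\tau\eta\big).\tag{6}$$

Let $g=f-\mathbb E_Pf$. With that probability, Bernstein's inequality applied to $g$, $-g$ and $g^2$ gives

$$|\hat{\mathbb E}g|\le\sqrt{2Vr}+\tau r,\qquad\hat{\mathbb E}g^2\le V+\sqrt{2\tau^2Vr}+\tau^2r\le2V+2\tau^2r.$$

Trimming changes the empirical law by at most $k_s/s$ in total variation, so $|\tilde{\mathbb E}g-\hat{\mathbb E}g|\le\tau k_s/s$. Also $\tilde{\mathbb E}g^2\le2\hat{\mathbb E}g^2$.

Let $\phi$ and $\chi$ be the square roots of the densities of $\tilde P_s$ and $Q$ with respect to a common measure. Then $\int(\chi-\phi)^2\le\mathrm{KL}(\tilde P_s,Q)\le r$. From $\chi^2-\phi^2=(\chi-\phi)^2+2\phi(\chi-\phi)$ and Cauchy–Schwarz,

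$$|\mathbb E_Qg-\tilde{\mathbb E}g|\le\tau r+2\sqrt{r\,\tilde{\mathbb E}g^2}\le4\sqrt{Vr}+5\tau r.$$

Adding the three errors proves (6). We apply it to three functions.

*Step 2: locating the quantile of $Q$.* For $\ell\in(0,1)$, let $w_\ell$ equal $1$ below $F^{-1}(\ell)$ and $0$ above it. Choose its value at $F^{-1}(\ell)$ in $[0,1]$ so that $\mathbb E_Pw_\ell=\ell$. Its variance is at most $\ell(1-\ell)$, which is at most $2\rho$ for $\ell=\alpha+\rho$. By (6),

$$Q(X\le b)\ge\mathbb E_Qw_{\alpha+\rho}\ge\alpha+\rho-6\big(\sqrt{2\rho\eta}+\eta\big)\ge\alpha.$$

So the supremum defining $\mathrm{CVaR}(Q)$ is attained at some $y\le b$.

*Step 3: the mass of the tail.* Put $w=w_\alpha$, $\sigma=\sqrt{r/\alpha}$, $\zeta=(\eta/\alpha)^\theta$ and $d=6\sigma+6\zeta$. Since $\eta/\alpha\le\zeta$, (6) gives $\mathbb E_Qw\le\alpha(1+d)$.

*Step 4: the loss in the tail.* Let $G(x)=(b-x)w(x)\ge0$. Then $\mathbb E_PG=\alpha(b-c)$. Jensen's inequality under the probability $wP/\alpha$ gives $\mathbb E_PG^{p'}\le\alpha\bar v^{p'}$ for $1\le p'\le p$. In particular $0\le b-c\le\bar v$.

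With $\tau=\bar v(\alpha/\eta)^{1/p}$, we have

$$\mathbb E_P(G-\tau)^+\le\alpha\bar v^p\tau^{1-p}=\alpha\bar v\zeta,\qquad\tau\eta=\alpha\bar v\zeta,\qquad\sqrt{r\,\mathbb E_P(G\wedge\tau)^2}\le\alpha\bar v(\sigma+\zeta).$$

For the last bound, the second moment is at most $\alpha\bar v^2$ when $p\ge2$, and at most $\alpha\bar v^p\tau^{2-p}$ when $p<2$. Applying (6) to $G\wedge\tau$ gives

$$\mathbb E_QG\ge\alpha(b-c)-\alpha\bar v(6\sigma+13\zeta).$$

*Step 5: conclusion.* We have $(y-x)^+\ge(y-x)w(x)/(1+d)$. For $y\le b$, Steps 3 and 4 therefore give

$$y-\frac1\alpha\mathbb E_Q(y-X)^+\le b-\frac{\mathbb E_QG}{\alpha(1+d)}\le c+\bar vd+\bar v(6\sigma+13\zeta)=c+\bar v(12\sigma+19\zeta).$$

Finally, $\sigma\le(r/\alpha)^\gamma$ and $\zeta\le(r/\alpha)^\gamma+(k_s/(\alpha s))^\theta$. □

### A.3 Proof of Theorem 1

Let $S_i(c)=\#\{1\le s<n:I_{i,s}(n)>c\}$. The index is nondecreasing in $t$. If arm $i$ is played at a time $t>K$ with $D_t<c^*-c$, then its index exceeds $c$. Each sample size is used for at most one pull, so

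$$T_i(n)\le1+S_i(c)+\sum_{t=K+1}^n\mathbf 1\{A_t=i,\ D_t\ge c^*-c\}.\tag{7}$$

**Part (a).** Positivity is in Lemma A.5. Fix $0<\kappa<\mathcal K_H(P_i,c^*)$, and take $c$ and $\mathcal F$ from that lemma. If $I_{i,s}(n)>c$, then

$$s\min_{f\in\mathcal F}\mathbb E_{\tilde P_{i,s}}f\le s\,\mathcal K_H(\tilde P_{i,s},c)\le\ln(n(s+1)).$$

The functions in $\mathcal F$ are bounded and $k_s/s\to0$. By Hoeffding's inequality, the probabilities that this minimum is at most $\kappa$ are summable in $s$. The number of $s$ with $s\kappa\le\ln(n(s+1))$ is $(1+o(1))\ln n/\kappa$. By Lemma A.3, the sum in (7) has bounded expectation.

Hence $\limsup_n\mathbb ET_i(n)/\ln n\le1/\kappa$. Let $\kappa\uparrow\mathcal K_H(P_i,c^*)$. The regret is thus $O(\ln n)$ on every instance, so Theorem 4(a) supplies the matching lower limit.

**A bound on $S_i$.** For a suboptimal arm $i$ and a finite positive $\bar v\ge v_i$, put

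$$z=\frac{\Delta_i}{124\bar v},\qquad r=\min\Big\{\frac\rho{200},\alpha z^{1/\gamma}\Big\},\qquad r'=\min\Big\{\frac\rho{200},\alpha z^{1/\theta}\Big\}.$$

Note that $r'\ge r$. Suppose $\beta_n(s)\le rs$ and $k_s\le r's$. By Lemma A.6, $I_{i,s}(n)\le c_i+62\bar vz=c_i+\Delta_i/2$ except with probability $9e^{-sr}$. Writing $S_i=S_i(c_i+\Delta_i/2)$, we get

$$\mathbb ES_i\le\frac9r+\#\{s<n:\beta_n(s)>rs\}+\#\{s<n:k_s>r's\}.\tag{8}$$

We use $\bar v=v_i$ in (b) and $\bar v=v$ in (c). If this value is infinite there is nothing to prove, and if it is zero we let $\bar v\downarrow0$.

**Part (b).** For $s<n$ we have $\beta_n(s)\le2\ln n$ and $k_s\le\ln n$. So (8) gives

$$\mathbb ES_i\le(9+3\ln n)\Big[\frac{200}\rho+\frac1\alpha\Big(\frac{124v_i}{\Delta_i}\Big)^{1/\gamma}\Big].$$

Now (7) proves (b) with $B=\Delta_{\max}\sum_{t>K}\mathbb P(D_t\ge\Delta_{\min}/2)$, where $\Delta_{\min}$ is the smallest positive gap. This is finite by Lemma A.3.

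**Part (c).** Put $N=n/K$, $x=\alpha N$, $\Lambda=\ln(e+x)$ and $z_0=\psi_p(x)$. If $N\le1/\rho$, then $R_n^\alpha\le K\Delta_{\max}/\rho$ and we are done. So assume $x>\alpha/\rho\ge1$.

The arms with $z\le z_0$ contribute at most $124vnz_0$ in total. Applying (7) to the others,

$$R_n^\alpha\le124vnz_0+K\Delta_{\max}+2\sum_{t=K+1}^n\mathbb ED_t+\sum_{i:\,z>z_0}\Delta_i\,\mathbb ES_i.\tag{9}$$

By Lemma A.4, the third term is at most $C_pvnx^{-\gamma}\le C_pvnz_0$.

We now bound the two counts in (8). If $s\ge(4/r)\ln(e+Nr)$, then $N/s\le Nr$, so $\beta_n(s)\le rs$. Next let $y=\alpha/r'\ge200$. The function $\omega/\ln(1+\omega)$ is increasing, and $1+2y\ln y\le y^2$. Hence $\alpha s\ge2y\ln y$ implies $k_s\le r's$. Therefore

$$\mathbb ES_i\le\frac{13}r\ln(e+Nr)+\frac2{r'}\ln\frac\alpha{r'}.$$

If $r=\rho/200$, the first term is at most $C\Lambda/\rho$. If $r'=\rho/200$, so is the second, because $\alpha/\rho<x$. In the remaining cases $z<1$, and $\Delta_i$ times the term in question is at most $Cv/\alpha$ times, respectively,

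$$g_1=z^{1-1/\gamma}\ln(e+xz^{1/\gamma}),\qquad g_2=z^{1-1/\theta}\ln(z^{-1/\theta}).$$

For $z_0<z<1$, both are at most $C_pxz_0$:

- If $p\le2$, then $\gamma=\theta$ and $z_0^{1/\theta}=\Lambda/x$. Both logarithms are at most $\Lambda$, and $z^{1-1/\theta}\le z_0^{1-1/\theta}=xz_0/\Lambda$.
- If $p>2$, then $xz_0=1/z_0$ and $g_1=z^{-1}\ln(e+(z/z_0)^2)\le2/z_0$. Since $1/\theta<2$, the product $zg_2$ is bounded on $(0,1)$, so $g_2\le C_p/z_0$.

Each arm thus adds at most $C_pvNz_0+C\Delta_{\max}\Lambda/\rho$ to the last sum in (9). Summing over the arms proves (c).

**The two variants.** Suppose $H$ is finite, $b_i=H$ and $\rho=\alpha$. Then Step 2 of Lemma A.6 is unnecessary, since $Q(X\le H)=1$. Everywhere else we used only $\rho\le\alpha$ and $F_i^{-1}(\alpha)\le b_i$.

Suppose instead that $\beta_t(s)=\ln(t(s+1))$. The proofs of (a) and (b) used only monotonicity in $t$ and the bounds $\ln(t/(Ks))\le\beta_t(s)\le\ln(t(s+1))$, so they still apply. Moreover, (3)–(5) now give $\mathbb P(D_t>0)\le1/t$. So $B$ can be replaced by $\Delta_{\max}\ln n$, which the main term absorbs. □

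### A.4 Proof of Corollary 2

Let $x=\alpha n/K$. For $x\ge1$ we have $\ln(e+x)/x\le2\psi_p(x)$. For $x<1$ we have $\psi_p(x)\ge1$ and $R_n^\alpha\le n\Delta_{\max}$. So whenever $\rho\ge\alpha/2$, Theorem 1(c) gives

$$R_n^\alpha\le C_p(v+\Delta_{\max})\,n\,\psi_p(x).\tag{10}$$

(i) Take $p=4$. For $\alpha\le1/2$ we have $\rho\ge\alpha/2$ and $P_i(X<b_i)\le2\alpha$, so $v\le2^{1/4}U$. For $\alpha>1/2$ and $H=U$, use $\rho=\alpha$ and $b_i=U$, which again gives $v\le2^{1/4}U$. Since $\Delta_i\le U$, the claims follow from Theorem 1(b) and (10).

(ii) The $v_i$ and $\Delta_i$ are invariant under a common shift, so take $m=0$. Since $P_i(X\ge b_i)\ge(1-\alpha)^2\ge1/4$, Markov's inequality gives $b_i\le4u$. Hence

$$v_i\le\alpha^{-1/p}\big(4u(2\alpha)^{1/p}+u\big)\le9u\alpha^{-1/p}.$$

Hölder's inequality gives $|c_i|\le u\alpha^{-1/p}$, so $\Delta_{\max}\le2u\alpha^{-1/p}$. Now apply (10). □

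## B Proofs of the Lower Bounds

Consider two instances that differ only in arm $i$, where their laws are $P$ and $P'$. The laws $\mathbb P$ and $\mathbb P'$ of the first $n$ rounds satisfy, for every event $\mathcal E$ [21],

$$\mathbb E[T_i(n)]\,\mathrm{KL}(P,P')=\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(\mathcal E)\ln\frac1{\mathbb P'(\mathcal E)}-\ln2.\tag{11}$$

We also use the fact that if $X\le0$ and $P(X<0)\le\alpha$, then $\mathrm{CVaR}(P)=\mathbb EX/\alpha$.

**Proof of Theorem 4(a).** Replace $P_i$ by any $Q\in\mathcal P_H$ with $\mathrm{CVaR}(Q)>c^*$, and let $\mathcal E=\{T_i(n)\le n/2\}$. By the regret assumption and Markov's inequality, $\mathbb P(\mathcal E)\to1$ and $\mathbb P'(\mathcal E)=o(n^{a-1})$ for every $a>0$. So (11) gives $\liminf_n\mathbb ET_i(n)/\ln n\ge1/\mathrm{KL}(P_i,Q)$. Optimize over $Q$. □

**Proof of Theorem 4(b).** Let $\pi=\alpha$ if $p\ge2$, and $\pi=K/n$ otherwise. Let $\epsilon=\sqrt{K/(32n\pi)}$. Then $\pi\le\alpha\le1/2$ and $\epsilon\le1/2$.

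In the first instance, every arm pays $-u\pi^{-1/p}$ with probability $\pi$, and $0$ otherwise. Some arm $i$ has $\mathbb ET_i(n)\le n/K$. In the second instance, lower that arm's loss probability to $\pi(1-\epsilon)$.

The divergence per pull is at most the $\chi^2$ divergence, which is at most $4\pi\epsilon^2$. So $\mathrm{KL}(\mathbb P,\mathbb P')\le1/8$, and Pinsker's inequality gives $\mathbb E'T_i(n)\le n/K+n/4\le3n/4$. In the second instance, every other arm has gap $u\pi^{1-1/p}\epsilon/\alpha$. Its regret is therefore at least

$$\frac n4\cdot\frac{u\pi^{1-1/p}\epsilon}\alpha=\frac1{4\sqrt{32}}\,u\,\alpha^{-1/p}\,n\Big(\frac K{\alpha n}\Big)^\gamma,$$

and $4\sqrt{32}<23$. □

**Proof of Theorem 4(c).** Let $\varepsilon_n$ be the supremum in the statement, and suppose that $\liminf_n\varepsilon_n=0$. We construct a single instance whose regret is not $o(\sqrt n)$. Arms $2,\dots,K$ always pay $-1$, so only arm 1 needs to be specified.

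Start with $P^{(0)}=\delta_0$, $\pi_0=\alpha$ and $n_0=1$. For $j\ge1$ and a horizon $n_j$ to be chosen, put

$$\pi_j=\frac{\ln n_j}{4(j+2)n_j},\qquad x_j=\frac{2\alpha}{\pi_j},$$

$$P^{(j)}=P^{(j-1)}+2^{-j-2}\pi_j(\delta_{-x_j}-\delta_0),\qquad Q^{(j)}=P^{(j-1)}+\pi_j(\delta_{-x_j}-\delta_0).$$

Since $\liminf_n\varepsilon_n=0$, we can choose $n_j>n_{j-1}$ so that

$$\pi_j\le\frac{\pi_{j-1}}2,\qquad\big(\mathbb E_{P^{(j-1)}}|X|^p\big)^{1/p}\le\pi_j^{-\theta},\qquad3\varepsilon_{n_j}\big(4(j+2)\big)^\theta\le\frac14.$$

Let $P$ be the limit of the $P^{(j)}$. Each of these laws puts mass at most $\sum_{j\ge1}\pi_j\le\alpha$ below zero. Therefore

$$\mathrm{CVaR}(P)=-\sum_{j\ge1}2^{-j-1}=-\frac12,\qquad\mathrm{CVaR}(Q^{(j)})\le-2.$$

First let arm 1 have law $Q^{(j)}$. This instance has $u_p\le\pi_j^{-\theta}+x_j\pi_j^{1/p}\le3\pi_j^{-\theta}$. By the definition of $\varepsilon_{n_j}$, its regret at horizon $n_j$ is at most

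$$3\varepsilon_{n_j}\pi_j^{-\theta}\,n_j\Big(\frac{\ln n_j}{n_j}\Big)^\theta=3\varepsilon_{n_j}\big(4(j+2)\big)^\theta n_j\le\frac{n_j}4.$$

Arm 1 has gap at least $1$, so the event $\mathcal E=\{T_1(n_j)\le n_j/2\}$ has probability at least $1/2$.

The laws $Q^{(j)}$ and $P$ agree on the distinct atoms $-x_1,\dots,-x_{j-1}$. Their ratio at $-x_j$ is $2^{j+2}$, and $Q^{(j)}(\{0\})\le P(\{0\})$. Hence

$$n_j\,\mathrm{KL}(Q^{(j)},P)\le n_j\pi_j(j+2)\ln2\le\tfrac14\ln n_j.$$

Now let arm 1 have law $P$. By (11), $\mathcal E$ has probability at least $n_j^{-1/2}/4$. Arm 1 is now optimal and every other arm has gap $1/2$, so

$$R_{n_j}^\alpha\ge\frac12\cdot\frac{n_j}2\cdot\frac{n_j^{-1/2}}4=\frac{\sqrt{n_j}}{16}\qquad\text{for every }j.$$

This contradicts the assumption that $R_n^\alpha=o(\sqrt n)$ on every instance. □
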